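# A Sharp Threshold for Fitting Topic Models to 0-1 Data

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A topic model for 0-1 data, or noisy-OR network, generates an observation as the union of the outputs of independent topics. Given data from such a model, we want to find some topic model, with any number of topics, that has nearly the same distribution. We make no assumption on how the topics overlap.

Suppose that every topic has bounded size, has probability at most $\sigma$, and has at most $r\ge3$ attribute probabilities strictly between 0 and 1. Let $\rho_r$ be the smallest positive zero of the $r$th cumulant of a Bernoulli variable, so that $\rho_3=1/2$, $\rho_4\approx0.211$ and $\rho_r\sim2^{1-r}$. If $\sigma\le\rho_r$, a levelwise algorithm reaches any inverse polynomial total variation distance in polynomial time. If $\sigma>\rho_r$ and topics of size $r+2$ are allowed, then no polynomial-time algorithm reaches even distance 0.99, unless RP = NP. The same threshold governs the problem of testing whether a union of small independent random sets is a topic model.

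**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]; G.3 [Probability and Statistics]; H.2.8 [Database Management]: Data mining

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

The words of a document, the items of a market basket and the symptoms of a patient can often be explained by independent hidden causes. Bingham, Mannila and Seppänen [5] formalized this as a topic model for 0-1 data, and raised two questions about it. Can a given data set be regarded as the output of such a model? Can the model be estimated efficiently? For the first question they examined the signs of pairwise correlations. For the second they analyzed simple algorithms on topics that are disjoint or nearly so.

Later algorithms tolerate more overlap, but they require a known graph, a special graph, random weights, or equal topic probabilities and restricted weights [2, 10, 11, 12]. It is natural to ask what is possible when the overlap is arbitrary. We answer this for topics of bounded size.

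To *fit* the data means here to output any topic model that is close to the true one in total variation distance. Call an attribute *noisy* in a topic if its probability in that topic is neither 0 nor 1. Suppose that each topic has at most $m$ attributes, of which at most $r$ are noisy, and occurs with probability at most $\sigma$. For all fixed $r\ge3$ and $m\ge r+2$, the complexity of fitting changes abruptly at an explicit number $\sigma=\rho_r$.

Up to this number, fitting takes polynomial time. The algorithm extends the ratio of [5] from pairs to sets of attributes. The extended ratio is monotone when $\sigma\le\rho_r$, so it can be mined level by level like frequent sets. If no attribute has frequency above 1/2, the time remains polynomial for topics of logarithmic size.

Above this number, fitting to within any fixed distance below 1 is NP-hard under randomized reductions. This holds although the data really come from a topic model, every attribute belongs to a bounded number of topics, and the answer may use as many topics as it likes. For matrix factorizations the difficulty lies in keeping the number of factors small. Here it is hard to find any factorization.

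The question of model validity has the same threshold. Consider data generated by small independent causes whose internal distributions are arbitrary. Below the threshold one can efficiently distinguish the models in our class from distributions that are far from all topic models. Above it the task is NP-hard. Moreover, without any complexity assumption, all marginals on up to a constant fraction of the attributes can belong to the class while the whole distribution is far from every topic model. Thus checks on pairs, or on any small sets of attributes taken one set at a time, cannot validate the model.

Section 2 defines the problems and the threshold. Section 3 gives the algorithms. Section 4 constructs the hard instances, and Section 5 analyzes them. Section 6 discusses earlier work, and Section 7 concludes.

## 2. TOPIC MODELS

Let $U$ be a set of $n$ attributes. We identify a document with the set $X\subseteq U$ of attributes that have value 1. A *topic model* has $k$ topics, with topic probabilities $s_i$ and attribute probabilities $q(i,A)$. Topic $i$ produces a random set $Y_i$. With probability $1-s_i$ the topic is off and $Y_i=\emptyset$. Otherwise each attribute $A$ enters $Y_i$ independently with probability $q(i,A)$. The sets $Y_i$ are independent, and $X=\bigcup_iY_i$. Restricting every topic to a subset of $U$ gives a topic model for the marginal on that subset.

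The *support* of topic $i$ is $\{A:q(i,A)>0\}$, and its *size* is the size of the support. Its *core* is $C_i=\{A:q(i,A)=1\}$. The other attributes of the support are *noisy*. A topic without noisy attributes is *noise-free*.

For $\sigma<1$, let $\mathcal M(m,r,\sigma)$ be the class of models in which every topic has size at most $m$, at most $r$ noisy attributes, and probability at most $\sigma$. An *$m$-local source* is a union of finitely many independent random sets, each with an arbitrary distribution on the subsets of a fixed *carrier* of at most $m$ attributes.

**The problems.** Distance always means total variation distance. Algorithms receive independent documents and must succeed with probability 2/3.

* *Fitting with accuracy $\eta$.* The documents come from a model in $\mathcal M(m,r,\sigma)$. Output any topic model, with rational parameters, within distance $\eta$ of it.
* *Testing with accuracy $\eta$.* The documents come from an $m$-local source. Accept if it has the distribution of a model in $\mathcal M(m,r,\sigma)$. Reject if its distance from every topic model exceeds $\eta$.

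**The threshold.** Let $g(u)=\ln(1+e^u)$. If $t=g'(u)=e^u/(1+e^u)$, then $g^{(j)}(u)=\kappa_j(t)$, where
$$\kappa_1(t)=t,\qquad \kappa_{j+1}(t)=t(1-t)\kappa_j'(t).$$
These are the cumulants of a Bernoulli variable with mean $t$. By induction and Rolle's theorem, for $j\ge2$ the polynomial $\kappa_j$ has degree $j$ and has $j$ simple zeros in $[0,1]$, among them 0 and 1. Let $\rho_j$ be its smallest positive zero. The same argument gives $\rho_{j+1}<\rho_j$, and $\kappa_j>0$ on $(0,\rho_j)$ because $\kappa_j'(0)=1$. The first values are
$$\rho_2=1,\qquad\rho_3=\tfrac12,\qquad\rho_4=\tfrac{3-\sqrt3}{6}\approx0.211,\qquad\rho_5=\tfrac{3-\sqrt6}{6}\approx0.092.$$

The recurrence gives $\kappa_j(t)=t-at^2+bt^3-\cdots$ with $a=2^{j-1}-1$ and $b=3^{j-1}-2^j+1$. So the reciprocals of the positive zeros have sum $a$ and sum of squares $a^2-2b$. Hence $a-2b/a\le1/\rho_j\le a$, and $\rho_j\sim2^{1-j}$.

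**Masses.** Let $X$ be a random set with $\Pr(X=\emptyset)>0$. Its *masses* $\nu_X(F)$, for nonempty $F\subseteq U$, are defined by Möbius inversion from
$$\sum_{\emptyset\ne F\subseteq S}\nu_X(F)=\ln\frac{\Pr(X\subseteq S)}{\Pr(X=\emptyset)}.\tag{1}$$
They may be negative. Writing $p_0(S)=\Pr(X\cap S=\emptyset)$, an equivalent form is
$$\ln p_0(S)=-\sum_{F\cap S\ne\emptyset}\nu_X(F).\tag{2}$$
This transform is classical [15, 18]. The following facts are immediate from (1) and (2).

* (M1) The masses determine the distribution, and they add under independent unions.
* (M2) If $X\subseteq V$ always, then only subsets of $V$ have nonzero mass.
* (M3) For nonempty $F\subseteq W$ we have $\nu_{X\cap W}(F)=\sum_{F'\cap W=F}\nu_X(F')$.
* (M4) A noise-free topic with core $F$ and probability $s<1$ has the single nonzero mass $-\ln(1-s)$, at $F$. Hence any nonnegative masses are those of a model with noise-free topics.

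Now take a topic with probability $0<s<1$, core $C$ and attribute probabilities $q_A$. For $A\notin C$ put $x_A=-\ln(1-q_A)$, and write $x(N)=\sum_{A\in N}x_A$. Let $u=\ln\frac{s}{1-s}-x(U\setminus C)$. Then $\ln\bigl(\Pr(Y\subseteq S)/(1-s)\bigr)$ equals $g(u+x(S\setminus C))$ if $S\supseteq C$, and equals 0 otherwise. So only sets containing $C$ have mass. For $N$ disjoint from $C$ with $C\cup N\neq\emptyset$,
$$\nu_Y(C\cup N)=\sum_{N'\subseteq N}(-1)^{|N\setminus N'|}g\bigl(u+x(N')\bigr)=\int_{\prod_{A\in N}[0,x_A]}g^{(|N|)}\Bigl(u+\sum_{A\in N}z_A\Bigr)dz.\tag{3}$$
Since $g,g',g''>0$, this mass is positive whenever $N$ consists of at most two noisy attributes.

LEMMA 1. *If $r\ge2$ and $\sigma\le\rho_r$, then every model in $\mathcal M(m,r,\sigma)$ has nonnegative masses.*

PROOF. The mass (3) vanishes unless all attributes of $N$ are noisy, so we may assume $|N|\le r$. At every argument occurring in the integral, $g'$ is at most $s\le\rho_r$. Hence the integrand is nonnegative. Now use (M1). □

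So below the threshold every model has the same distribution as a noise-free one. In particular, noisy topics cannot be identified there unless the number of topics is restricted. This freedom is what the algorithms use.

## 3. ALGORITHMS BELOW THE THRESHOLD

For a nonempty set $S$ define the *log-ratio*
$$\Lambda(S)=\sum_{S'\subseteq S}(-1)^{|S'|}\ln p_0(S')=\sum_{F\supseteq S}\nu_X(F).\tag{4}$$
The second equality follows from (2) by inclusion-exclusion. For a pair, $e^{-\Lambda}$ is the ratio of [5], computed from the zeros instead of the ones. When the masses are nonnegative, $\Lambda$ decreases as $S$ grows.

**Levelwise ratio algorithm.** Fix a threshold $\tau>0$, and let $\hat\Lambda$ be the value of (4) computed from observed frequencies.

1. For $j=1,\dots,m$, keep a set $S$ of size $j$ if all its nonempty proper subsets have been kept and $\hat\Lambda(S)\ge2\tau$.
2. For each kept set $F$, compute $\tilde\nu(F)=\sum(-1)^{|S\setminus F|}\hat\Lambda(S)$, summing over the kept sets $S\supseteq F$. Put $\tilde\nu=0$ elsewhere.
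3. For each $F$ with $\tilde\nu(F)>0$, output a noise-free topic with core $F$ and probability $1-e^{-\tilde\nu(F)}$.

THEOREM 1. *Let $r\ge2$ and $\sigma\le\rho_r$.*

*(a) Suppose that a model in $\mathcal M(m,r,\sigma)$ has at most $k$ topics and that each attribute is 0 with probability at least $\gamma$. Given these bounds, the algorithm fits the model with accuracy $\eta$ in time polynomial in $n$, $k$, $1/\eta$ and $(2/\gamma)^m$.*

*(b) For fixed $m$, the whole class $\mathcal M(m,r,\sigma)$ can be fitted and tested with accuracy $\eta$ in time polynomial in $n$ and $1/\eta$.*

PROOF. (a) Take $\tau=\eta/(3k4^m)$. By Lemma 1 and (2), $p_0(S)\ge\gamma^{|S|}$. By Hoeffding's inequality, $O(m4^m\gamma^{-2m}\tau^{-2}\log 2n)$ documents give $|\hat\Lambda-\Lambda|\le\tau$ on all sets of size at most $m$, with probability 0.9.

A kept set then has $\Lambda>0$, so it is one of the at most $k2^m$ subsets of supports. This bounds the number of sets examined by $n(k2^m+1)$. By monotonicity, every set with $\Lambda\ge3\tau$ is kept.

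The function that equals $\hat\Lambda$ on kept sets and 0 elsewhere therefore differs from $\Lambda$ on at most $k2^m$ sets, and by at most $3\tau$ on each. Each such set affects at most $2^m$ values in the inversion of (4). Hence $\sum_F|\tilde\nu(F)-\nu_X(F)|\le\eta$. Replacing negative values of $\tilde\nu$ by 0 does not increase this sum. By (M4), the true model and the output can now be coupled topic by topic, with total failure probability at most $\eta$.

(b) Let $\gamma=\eta/4n$. Estimate each $p_0(\{A\})$ to within $\gamma/2$, and set aside the attributes whose estimate is below $3\gamma/2$. Replacing them by the constant 1, which a topic of probability 1 produces, moves the distribution by at most $\eta/2$. The other attributes are 0 with probability at least $\gamma$. We work with their marginal.

To fit, apply (a) with accuracy $\eta/2$. In its proof $k$ can be replaced by $n^m$, which bounds the number of distinct nonempty supports.

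To test, estimate $p_0(S)$ for all $|S|\le m$ to within a sufficiently small inverse polynomial. Reject if an estimate is below $\gamma^m/2$. Otherwise every component of the source is empty with positive probability. So the masses exist, and by (M1) and (M2) they vanish on sets of size above $m$. Use (4) to estimate them with total absolute error at most $\eta/8$. Accept if the negative estimates have total absolute value at most $\eta/8$.

By Lemma 1, members of the class are accepted. If a source is accepted, its negative masses have total absolute value at most $\eta/4$. Cancel them by adding independent noise-free topics. This changes the document with probability at most $\eta/4$, and by (M4) the result is a topic model. So the source is within $3\eta/4$ of a topic model. □

## 4. HARD INSTANCES ABOVE THE THRESHOLD

Above the threshold a topic can put negative mass on its support. To do so it must put positive mass on certain smaller sets. We prescribe negative masses as demands and positive masses as capacities, and arrange that the demands compete for the capacities.

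Throughout Sections 4 and 5, except in Theorem 3(a), we fix $r\ge3$ and $\rho_r<\sigma<1$. We write $D+A$ for $D\cup\{A\}$.

### 4.1 Cells

Call a CNF formula *admissible* if each clause has one to three literals on distinct variables, each variable occurs, and each literal occurs at most twice.

Feige [8, Proposition 2.1.2] considers formulas with three distinct variables per clause and five occurrences per variable. He shows that it is NP-hard to distinguish the satisfiable ones from those in which every assignment violates a fixed positive fraction of the clauses. Replace each variable by five copies joined by a cycle of implications. The new formula is admissible and has four times as many clauses. An assignment violating $t$ new clauses yields one violating at most $5t$ old clauses. So the same gap problem, with some constant gap $\theta>0$, is NP-hard for admissible formulas.

A *cell* is a set $T$ of $r+2$ attributes, partitioned as $T=R\cup E$ with $|R|=3$ and $|E|=r-1$, together with one or more pairs $D\subset R$ called its *options*. The *slots* of option $D$ are the triples $D+A$ with $A\in E$. Each option has $r-1\ge2$ slots, and each slot of the cell belongs to one option.

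Given an admissible formula, we first create pairwise disjoint cells for its variables and clauses.

* A variable cell has two options, one for each of its literals. Each occurrence of a literal is assigned its own slot of that option.
* A clause cell has one option for each occurrence in the clause. The occurrence is assigned one slot of that option.

Give the set $R$ of each of these cells a cyclic order. For an occurrence, write its slot in the variable cell as $\{a,a',b\}$ and its slot in the clause cell as $\{c,c',d\}$. Here $\{a,a'\}$ and $\{c,c'\}$ are the options, $a'$ follows $a$, and $c'$ follows $c$. Take a new attribute $v$ and add two *link cells*:

| | $R$ | $E$ | options |
|---|---|---|---|
| first link | $a,b,v$ | $a',d$ and $r-3$ new attributes | $\{a,b\},\ \{b,v\}$ |
| second link | $c,d,v$ | $c',b$ and $r-3$ new attributes | $\{c,d\},\ \{d,v\}$ |

The variable cell, first link, second link and clause cell form a path. Consecutive cells on it intersect in $\{a,a',b\}$, $\{b,d,v\}$ and $\{c,c',d\}$ respectively, and each of these triples is a slot of both cells. We call such cells *neighbors* and such slots *shared*.

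The construction has three properties.

* (C1) *No pair is an option of two cells.* An option of a variable or clause cell lies inside that cell's set $R$, and no option of a link does. Each of the four options in the table determines its occurrence and its link.
* (C2) *Cells that are not neighbors have at most two common attributes.* A link meets a variable or clause cell that is not its neighbor in at most one attribute. Links of different occurrences can meet only within one variable or clause cell, and there they lie in different slots. Since the neighbor relation has no triangles, it also follows that a triple lies in at most two cells.
* (C3) *Each attribute lies in at most nine cells, and $n$ is proportional to the number of clauses, up to constant factors.*

A *packing* is a choice of one option in each cell such that no shared slot belongs to the chosen options of both its cells. Any choice of options defines a truth assignment: the literal chosen in a variable cell is declared false.

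LEMMA 2. *A satisfiable formula has a packing. Conversely, for any choice of options, the number of clauses violated by its assignment is at most the number of shared slots used twice.*

PROOF. Given a satisfying assignment, let each variable cell choose its false literal and each clause cell a true occurrence. Let the links of a true occurrence choose $\{a,b\}$ and $\{d,v\}$. Let those of a false occurrence choose $\{b,v\}$ and $\{c,d\}$. This is a packing.

Conversely, consider the occurrence chosen by a clause cell, and suppose that no slot on its path is used twice. The second link must choose $\{d,v\}$, so the first must choose $\{a,b\}$. Then the variable cell has not chosen this literal, and the literal is true. Different clauses have different shared slots on their paths, so the bound follows. □

### 4.2 The source

Put $\psi(t)=-\kappa_r(t)/t^r$. It is nonpositive on $(0,\rho_r]$. Since the zero $\rho_r$ is simple, $\psi$ is strictly increasing near $\rho_r$. So we can fix a rational $s$ with $\rho_r<s<\min(\sigma,\rho_{r-1})$ such that
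$$\psi(s)>0,\qquad\psi(t)\le\psi(s)\ \text{ for }0<t\le s,\qquad|\kappa_r(s)|<\kappa_1(s)\kappa_{r-1}(s).\tag{5}$$

Let $u^*=\ln\frac s{1-s}$. Let $\delta>0$ be a sufficiently small constant with $e^\delta$ rational. The constants in $O(\delta)$ terms depend only on $r$ and $s$. Define
$$\beta_j=\sum_{l=0}^j(-1)^{j-l}\binom jl g(u^*+l\delta),\qquad 0\le j\le r.$$
Then $\beta_0=g(u^*)$, and $\beta_j=(\kappa_j(s)+O(\delta))\delta^j$ for $j\ge1$. Hence $\beta_0,\dots,\beta_{r-1}$ are positive, while
$$-\beta_r=(\psi(s)+O(\delta))\,\beta_1^{\,r}>0.\tag{6}$$

The *interval* of an option $D$ of a cell $T$ is $\{F:D\subseteq F\subseteq T\}$. Let $\mathcal F$ be the union of all intervals, and define
$$\nu(F)=\beta_{|F|-2}\ \text{ for }F\in\mathcal F,\qquad\nu(F)=0\ \text{ otherwise.}$$
By (C1) and (C2), the only sets in intervals of two different cells are the shared slots. Also, the only triples of $\mathcal F$ inside a cell $T$ are its set $R$ and its slots.

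LEMMA 3. *For every admissible formula there is an $(r+2)$-local source $P$ with masses $\nu$, whose carriers are the cells. If the formula is satisfiable, then $P$ is the distribution of a model in $\mathcal M(r+2,r,\sigma)$. In this model each attribute lies in a bounded number of supports, and all attribute probabilities belong to $\{0,1-e^{-\delta},1\}$.*

PROOF. Give each cell $T$ the masses $\nu$ on its own intervals, halved on shared slots. These add up to $\nu$. By (M1) it suffices to find a random set $Y_T\subseteq T$ with the masses given to $T$.

The masses on proper subsets of $T$ are nonnegative, so they define a noise-free model $Y'$. For any option $D$, the sets $R$ and $D\cup E$ cover $T$, and neither is a shared slot. By (5),
$$\Pr(Y'=T)\ge(1-e^{-\beta_1})(1-e^{-\beta_{r-1}})=\bigl(\kappa_1(s)\kappa_{r-1}(s)+O(\delta)\bigr)\delta^r\ge|\beta_r|.$$
Put $\Pr(Y_T=F)=e^{|\beta_r|}\Pr(Y'=F)$ for $F\subsetneq T$. These numbers have sum at most $e^{|\beta_r|}(1-|\beta_r|)\le1$. Give the remaining probability to $T$. The right side of (1) is unchanged for $S\subsetneq T$ and decreases by $|\beta_r|$ for $S=T$. So $Y_T$ has the required masses.

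Now suppose that there is a packing. For the option $D$ chosen in $T$, take a topic with core $D$, with $x_A=\delta$ on $T\setminus D$, and with $u=u^*$. Its probability is $g'(u^*+r\delta)\le\sigma$. By (3), its masses equal $\nu$ on the interval of $D$ and vanish elsewhere.

The chosen intervals are disjoint and contain all the cells. Each remaining set of $\mathcal F$ has a positive mass of at most $\beta_0$. We supply it by a noise-free topic, whose probability is at most $s$. □

The distributions of the sets $Y_T$ come from a fixed finite list. So $P$ can be sampled in polynomial time, with exponentially small error, without knowing whether the formula is satisfiable.

## 5. PROPERTIES OF THE HARD INSTANCES

We show that a topic model close to $P$ reveals a good assignment. The sizes and probabilities of its topics are unrestricted. We start with exact agreement inside one cell, then allow a small error, and finally allow any error bounded away from 1.

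### 5.1 Exact agreement in a cell

LEMMA 4. *Let $T=R\cup E$ be a cell. Consider finitely or countably many topics on a finite attribute set containing $T$, with probabilities in $(0,1)$ and masses $\nu_i$. Suppose that $\sum_i\nu_i(F)$ converges absolutely to $\nu(F)$ for every nonempty $F\subseteq T$. Then:*

*(a) A topic with nonzero mass on a subset of $T$ has $|C_i|\ge2$.*

*(b) We have $0\le\nu_i(F)\le\nu(F)$ for all $i$ and all nonempty $F\subsetneq T$.*

*(c) Some topic has mass at least $\frac34\beta_1$ on every slot of some option of $T$.*

PROOF. (a) By (3), $\nu_i(\{A\})\ge0$. The inequality is strict if $C_i=\{A\}$, or if $C_i=\emptyset$ and $A$ is in the support. Since $\nu(\{A\})=0$, neither case occurs for $A\in T$. A set with nonzero mass lies between the core and the support, so (a) follows.

(b) We use induction on $|F|$. Let $F\subseteq T$, and suppose that all topics have nonnegative masses on the proper subsets of $F$. On those subsets each $\nu_i$ is then at most $\nu$. Suppose that $\nu_i(F)<0$ for some $i$. We show that this forces $F=T$.

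Use the notation of (3) for topic $i$, with $N=F\setminus C$ and $j=|N|$. By (a) and the remark after (3), we have $3\le j\le|F|-2\le r$. The value of $\nu$ is at most $\beta_0$ on pairs and is $O(\delta)$ on larger sets. From $g(u)=\nu_i(C)\le\beta_0$ we get $u\le u^*$. For $N'\subsetneq N$ we get
$$g(u+x(N'))-g(u)=\sum_{\emptyset\ne N''\subseteq N'}\nu_i(C\cup N'')=O(\delta).\tag{7}$$

The integrand in (3) must be negative somewhere, so $g'(u+x(N))>\rho_j\ge\rho_r$. Since $g=-\ln(1-g')\ge g'$, also $g(u+x(N))>\rho_r$. On the other hand, the alternating sum in (3) is negative, so (7) gives
$$g(u+x(N))\le2^r\bigl(g(u)+O(\delta)\bigr).$$
For small $\delta$ it follows that $g(u)\ge2^{-r-1}\rho_r$. Thus $t=g'(u)$ lies in $[t_0,s]$, where $t_0>0$ depends only on $r$.

For $A\in N$, convexity and (7) give $t\,x_A\le g(u+x_A)-g(u)=O(\delta)$. So $x_A=O(\delta)$. Now (3) yields
$$\nu_i(F)=(\kappa_j(t)+O(\delta))\prod_{A\in N}x_A,\qquad\nu_i(C+A)=(t+O(\delta))\,x_A.\tag{8}$$
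If $j<r$, then $s<\rho_j$, so $\kappa_j$ has a positive minimum on $[t_0,s]$. For small $\delta$ this contradicts $\nu_i(F)<0$. Hence $j=r$, which means that $F=T$ and $|C|=2$. This proves (b).

(c) Let $I$ be the set of topics with $\nu_i(T)<0$. The preceding argument applies to each of them. By (8) and (5),
$$0<-\nu_i(T)\le(\psi(s)+O(\delta))\prod_{A\in T\setminus C_i}\nu_i(C_i+A).\tag{9}$$
Thus every triple $C_i+A$ inside $T$ has positive mass under $\nu_i$, and by (b) it belongs to $\mathcal F$. It is therefore $R$ or a slot of $T$, and it contains at most one element of $E$. As $|E|\ge2$, the pair $C_i$ cannot meet $E$. So $C_i\subset R$, the triples $C_i+A$ with $A\in E$ are slots, and $C_i$ is an option.

One factor in (9) is $\nu_i(R)$, and $\sum_i\nu_i(R)=\beta_1$. Summing (9) over $I$ gives
$$-\beta_r\le(\psi(s)+O(\delta))\,\beta_1\,\sup_{i\in I}\prod_{A\in E}\nu_i(C_i+A).$$
By (6), the supremum is at least $(1-O(\delta))\beta_1^{r-1}$. By (b), each factor is at most $\beta_1$. So for some $i$ all factors are at least $\frac34\beta_1$. □

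### 5.2 Approximate agreement

Let $W(T)$ be the union of the cells that meet $T$. Let $X$ have distribution $P$. Every set of $\mathcal F$ that meets $T$ lies inside $W(T)$, so (M3) gives
$$\nu_{X\cap W}(F)=\nu(F)\qquad\text{for }\emptyset\ne F\subseteq T\text{ and }W\supseteq W(T).\tag{10}$$

Say that a topic *claims* an option of $T$ if the masses of its restriction to $W(T)$ are defined and are at least $\frac23\beta_1$ on all slots of that option. For rational parameters this can be checked in polynomial time, because these masses and $\beta_1$ are logarithms of rationals. A topic of probability 0 or 1 claims nothing: its attributes are independent, so only singletons can have mass.

The *window* of two neighbors $T,T'$ is $W(T)\cup W(T')$. It has bounded size.

LEMMA 5. *There is an $\eta_0>0$, independent of the formula, with the following property. Let $Q$ be any topic model whose marginal on the window of neighbors $T,T'$ is within $\eta_0$ of that of $P$. Then each of $T$ and $T'$ has an option claimed by a topic of $Q$, and the two options having the shared slot are not both claimed.*

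PROOF. By (C3) there are, up to renaming, finitely many possibilities for a window, the cells meeting it, and their shared slots. So it suffices to treat one window $W$. Suppose that models $Q^1,Q^2,\dots$ on $W$ violate the conclusion while their distributions converge to that of $X\cap W$.

*Passing to a limit.* For a topic put $\pi=\Pr(Y\ne\emptyset)$. Order the topics of each model by decreasing $\pi$, and append topics of probability 0 to make the list infinite. The product $\prod_i(1-\pi_i)$ tends to $\Pr(X\cap W=\emptyset)>0$. So, after omitting finitely many models, there is a constant $K$ such that in every model
$$1-\pi_i\ge1/K,\qquad\sum_i\pi_i\le K,\qquad\pi_i\le K/i.$$
Pass to a subsequence along which the parameters of the $i$th topic converge for every $i$. The masses are continuous in the parameters while $1-\pi\ge1/K$. So they converge to the masses $\nu_i$ of the limit topic.

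Expanding the logarithm in (1) gives, uniformly for these topics,
$$\nu_Y(F)=\Pr(Y=F)+O(\pi^2).\tag{11}$$
So in each model the topics after the first $J$ put total mass at least $-O(1/J)$ on $F$. Take the limit of the models, and then let $J\to\infty$. This gives $\sum_i\nu_i(F)\le\nu_{X\cap W}(F)$ for all nonempty $F\subseteq W$. The series converges absolutely by (11).

Make up the differences with noise-free topics. Delete limit topics of probability 0, and replace those of probability 1 by noise-free topics on single attributes. We obtain a countable family whose masses sum exactly to $\nu_{X\cap W}$. By (10), Lemma 4 applies to this family in both $T$ and $T'$.

*Changing the window.* Let $A\in T$ and $B\in W\setminus W(T)$. No set of $\mathcal F$ contains both, so $\Lambda(\{A,B\})=0$ under $P$. A topic's contribution to this log-ratio is the mass that its restriction to $\{A,B\}$ puts on that pair. By (3), this is positive if the support contains both attributes, and is zero otherwise. Hence a topic of the family whose support meets $T$ has its support inside $W(T)$. So masses on subsets of $T$ are the same whether they are computed in $W$ or in $W(T)$. The same holds for $T'$.

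*Existence of claims.* The topic given by Lemma 4(c) has mass on at least two sets. It is therefore not noise-free, and it is one of the limit topics. By continuity, the corresponding topic claims an option of $T$ in all late enough models. The same holds for $T'$.

*Absence of conflicts.* All late enough models must then claim both options $D$ and $D'$ that have the shared slot $F$. By (11) and $\pi_i\le K/i$, the indices of the claiming topics are bounded. Along a subsequence they are constants $i$ and $i'$, and the limit topics make the same claims.

Topic $i$ has positive mass on two slots of $D$, so $C_i\subseteq D$. By Lemma 4(a), $C_i=D$. Likewise $C_{i'}=D'$, so $i\ne i'$ by (C1). Lemma 4(b) now gives
$$\beta_1=\nu(F)\ge\nu_i(F)+\nu_{i'}(F)\ge\tfrac43\beta_1,$$
a contradiction. □

Call a pair of neighbors *bad* for $Q$ if the marginals of $P$ and $Q$ on their window are more than $\eta_0$ apart. In each cell choose a claimed option if there is one, and an arbitrary option otherwise. By Lemmas 2 and 5, the resulting assignment satisfies
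$$\#\{\text{violated clauses}\}\le\#\{\text{bad pairs}\}.\tag{12}$$
In particular, if the formula is unsatisfiable, then $P$ is more than $\eta_0$ away from every topic model.

LEMMA 6. *Fix $c>0$ and let $n$ be large. Let $Q$ be a topic model with rational parameters and at most $2^{n^{1/4}}$ topics, within distance $1-c$ of $P$. Then an assignment violating at most $cn$ clauses can be computed from $Q$ in polynomial time.*

PROOF. Let $Z$ be the set of attributes $A$ with $\sum_is_iq(i,A)>2\ln n$. Under $Q$, all attributes of $Z$ equal 1 with probability at least $1-1/n$. Under $P$, the set $Z$ contains $\Omega(|Z|)$ independent attributes, each of which is 0 with probability bounded away from zero. Since the distance is at most $1-c$, we get $|Z|\le\sqrt n$ for large $n$.

Put $w_i=\sum_{A\notin Z}q(i,A)$, so that $\sum_is_iw_i\le2n\ln n$. Call topic $i$ *wide* if $w_i>\sqrt n$, and *narrow* otherwise. Output the assignment obtained from the claims of the narrow topics. Suppose that it violates more than $cn$ clauses.

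Let $h$ specify which wide topics are on. Conditioning on $h$ gives a topic model $Q_h$ in which the wide topics have probability 0 or 1. Its claims are exactly those of the narrow topics. By (12), every $Q_h$ has more than $cn$ bad pairs. By (C3), we can select $\Omega(n)$ of their windows so that none meets $Z$ and no cell meets two of them.

In each selected window choose an event whose probability under $Q_h$ exceeds that under $P$ by more than $\eta_0$. Let $\Phi_h$ count how many of these events occur. Its means under $Q_h$ and $P$ differ by $\Omega(n)$. Let $\mathcal E_h$ be the event that $\Phi_h$ exceeds the midpoint of the two means.

Under $P$ the selected windows are independent, so $P(\mathcal E_h)\le e^{-\Omega(n)}$ by Hoeffding's inequality.

Under $Q_h$ we use the Efron–Stein inequality [6]. It bounds the variance by half the sum of the expected squared changes caused by resampling one independent input. The inputs are the sets $Y_i$ of the narrow topics and the $n$ independent bits produced jointly by the wide topics. Changing one attribute changes $\Phi_h$ by at most 1, and attributes of $Z$ do not affect it. Hence
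$$\operatorname{Var}\Phi_h\le n+2\sum_{i\text{ narrow}}s_i(w_i+w_i^2)=O(n^{3/2}\log n).$$
By Chebyshev's inequality, $Q_h(\mathcal E_h)=1-o(1)$, uniformly in $h$.

The expected number of wide topics that are on is at most $2\sqrt n\ln n$. So with probability $1-o(1)$ at most $n^{2/3}$ are on. There are $2^{O(n^{11/12})}$ states $h$ of this kind. The union of their events $\mathcal E_h$ has probability $o(1)$ under $P$ and $1-o(1)$ under $Q$. This contradicts the bound on the distance. □

### 5.3 Consequences

THEOREM 2. *Let $r\ge3$, $m\ge r+2$ and $\rho_r<\sigma<1$, and assume RP $\ne$ NP.*

*(a) For no fixed $\eta<1$ can $\mathcal M(m,r,\sigma)$ be fitted with accuracy $\eta$ in time polynomial in $n$ and $k$.*

*(b) There is a constant $\eta_0>0$ such that $\mathcal M(m,r,\sigma)$ cannot be tested with accuracy $\eta_0$ in polynomial time.*

*Both statements hold for models in which each attribute lies in a bounded number of supports and the nonzero attribute probabilities take two fixed values. They hold even if the distribution is given explicitly as a local source.*

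PROOF. Given an admissible formula, construct $P$. If the formula is satisfiable, Lemma 3 shows that $P$ is a model of the stated kind, with $k=O(n)$.

For (a), run the fitting algorithm on documents from $P$, stopping it at its time bound. Apply the procedure of Lemma 6 to the output. Accept if the assignment violates less than a fraction $\theta$ of the clauses. The negative instances of the gap problem are never accepted.

For a satisfiable formula, a successful run outputs polynomially many topics within distance $\eta$ of $P$. Choose $c\le1-\eta$ so small that $cn$ is less than a fraction $\theta$ of the number of clauses. Lemma 6 shows that large instances are accepted with probability at least $2/3-o(1)$. This would give RP = NP.

For (b), by Lemma 3 and (12) a tester would decide satisfiability with bounded error. So NP $\subseteq$ BPP, which implies RP = NP. □

Theorems 1 and 2 together give the sharp threshold. They also apply when only the size $m\ge5$ of the topics is bounded. Both problems are then polynomial for $\sigma\le\rho_m$ and hard for $\sigma>\rho_{m-2}$. These two numbers are of order $2^{-m}$, and their ratio tends to 4.

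A model is *$\varepsilon$-separable* [5] if its topics have disjoint primary sets $U_i$ with $\sum_{A\notin U_i}q(i,A)\le\varepsilon\sum_Aq(i,A)$. By itself this condition does not remove the hardness, because the primary attributes can be masked.

COROLLARY 1. *Let $r\ge3$ and $\rho_r<\sigma<1$. For every $\varepsilon>0$ there is an $m$ such that Theorem 2(a) holds for the $\varepsilon$-separable members of $\mathcal M(m,r,\sigma)$. Here an attribute may lie in many supports.*

PROOF. The model of Lemma 3 has the same number of topics for every packing, and this number is computable from the formula. Add to the core of each topic its own block of $L=\lceil(r+2)/\varepsilon\rceil$ new attributes, as its primary set. For each block add $n$ noise-free topics of probability $s$. Each covers the block and $\lceil L/\varepsilon\rceil$ new primary attributes of its own.

The new model is $\varepsilon$-separable, and its topics have bounded size. Except with probability $e^{-\Omega(n)}$, every block is covered by an added topic that is on. So its documents can be simulated from those of $P$ without knowing a packing. A fit to the new model restricts to a fit to $P$. □

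The last result needs no complexity assumption. It shows that $\rho_r$ is also the point at which local checks stop being sufficient.

THEOREM 3. *Let $r\ge3$ and $m\ge r+2$.*

*(a) Let $\sigma\le\rho_r$. Consider an $m$-local source in which each attribute lies in at most $d$ carriers. If all its marginals on at most $dm^2$ attributes are in $\mathcal M(m,r,\sigma)$, then the source is a topic model.*

*(b) Let $\rho_r<\sigma<1$. There are constants $c,\eta_0>0$ and, for infinitely many $n$, an $m$-local source with each attribute in at most nine carriers, such that all marginals on at most $cn$ attributes are in $\mathcal M(m,r,\sigma)$, but the source is more than $\eta_0$ away from every topic model.*

PROOF. (a) The marginal on each carrier is empty with positive probability, so the masses exist. Only subsets $F$ of carriers have mass. Let $W$ be the union of the carriers that meet $F$. Then $|W|\le dm^2$, and $\nu_X(F)=\nu_{X\cap W}(F)\ge0$ by (M3) and Lemma 1. Now use (M4).

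(b) Take $P$ for the admissible formula
$$y_1\wedge(\neg y_1\vee y_2)\wedge\dots\wedge(\neg y_{N-1}\vee y_N)\wedge\neg y_N.$$
The formula is unsatisfiable, so (12) gives the distance.

A set $S$ of at most $N=\Theta(n)$ attributes misses one of the $N+1$ clause cells, say $T$. The other clauses can be satisfied together. As in Lemma 2, we can therefore choose options without conflict in all cells except $T$. The construction of Lemma 3 then gives a model in the class whose masses equal $\nu$ on every set except $T$. By (M3), it has the same marginal on $S$ as $P$. □

## 6. RELATED WORK

The model, the pairwise ratio and the question of model validity are taken from Bingham et al. [5]. The levelwise search is that of frequent set mining [1].

Kearns et al. [13] introduced the framework for learning distributions that we use, and learned circuits of OR gates with small fan-in. Kearns and Mansour [12] recover noisy-OR networks of bounded fan-in. They assume a common topic probability and few weight values, and they need subnetworks to be identifiable. Theorem 2 shows that bounded degrees and few weight values do not suffice by themselves. Our instances use a bounded number of different topic probabilities.

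Halpern and Sontag [10] learn the parameters of certain networks with a known graph. Jernite, Halpern and Sontag [11] also find the graph, when it can be uncovered by tests on quartets of attributes. Arora et al. [2] approximately recover random networks with rare topics, using the log-ratios of pairs and triples. These methods recover the topics themselves and allow large topics. Theorem 1 asks only for a fit, and it needs small topics with probabilities up to $\rho_r$. In exchange it allows every overlap pattern and arbitrary values of the noisy probabilities. Identifiability of related models is studied in [9, 14].

Nonnegative masses describe the random sets that are infinitely divisible under union [15]. Signed masses correspond to Smets's canonical decomposition of belief functions [18]. Nguyen and Zheng [16] identify noise-free models, in the language of binary independent component analysis.

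Several nearby problems are known to be hard. Nonnegative matrix factorization [19] and maximum likelihood estimation of multinomial topic models [3] are NP-hard when the number of factors is prescribed. Bausch and Cubitt [4] prove NP-hardness of decomposing a finite distribution as a sum of independent variables. Bresler, Koehler and Moitra [7] separate easy from hard restricted Boltzmann machines by the signs of their parameters, assuming hardness of sparse noisy parity. The best known example of a sharp computational threshold is for counting in the hard-core model [17, 20], where the mechanism is different. We know of no earlier NP-hardness result for fitting a noisy-OR network to data generated by one, and of no earlier threshold for this problem.

## 7. CONCLUSIONS

For topics of bounded size $m\ge r+2$ with at most $r\ge3$ noisy attributes, we have located the boundary of efficient fitting and testing, assuming RP $\ne$ NP. It is the first positive zero of the $r$th Bernoulli cumulant. Up to that point all masses are nonnegative and a levelwise algorithm succeeds. Beyond it, supplying the negative masses is a hard packing problem.

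Several questions remain. Our lower bound concerns algorithms that output a topic model, and it says nothing about other representations of the distribution. When only the size of the topics is bounded, the range between $\rho_m$ and $\rho_{m-2}$ is unresolved. Finally, we have left the number of topics free, so our results do not decide the conjecture of [5] on identifiability with a given number of topics.
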